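\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\AV}{AV}
\DeclareMathOperator{\MC}{MC}

\title{\bf Short Proofs for the Robustness Hierarchy\\of Approval-Based Multiwinner Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An approval-based multiwinner rule is robust to noise if it recovers a ground truth committee from many noisy votes whenever votes closer to the truth are more likely. Caragiannis, Kaklamanis, Karanikolas, and Krimpas classified counting rules by the distance metrics for which they have this property. In particular, they showed that only the modal committee rule has it for every metric. We give a short proof of this theorem and of the rest of their hierarchy, at full strength. We view each metric ball as an election and observe that, under a robust rule, a committee must win every ball around it. The characterization of approval voting is then immediate, and the uniqueness of the modal committee rule follows from a ball with three votes and two centers.
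\end{abstract}

\section{Introduction}\label{sec:intro}
In the epistemic view of voting, an election is a way to discover a correct outcome from unreliable reports. Since the distribution of errors is rarely known, a good rule should succeed for a whole family of distributions. \citet{CPS16} proposed to describe such a family by a metric $d$, assuming only that a vote becomes less likely as it moves away from the ground truth. A rule that finds the truth in the limit under all such noise is {\em $d$-monotone robust}.

\citet{CKKK22} studied this notion for approval votes and committees. Their main result is the following hierarchy of approval-based counting choice (ABCC) rules (Theorems 4, 5, 9, and 10 in the arXiv version of their paper).
\begin{itemize}
\item The modal committee rule (MC), and no other ABCC rule, is robust for all metrics.
\item Approval voting (AV) is robust for exactly the majority-concentric metrics.
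\item A rule is robust for all natural metrics exactly when a vote that equals a committee scores that committee strictly above all others.
\item All non-trivial rules are robust for all similarity metrics.
\end{itemize}

We prove all four statements from one deterministic test. Take a ball around a committee, cast each set in the ball as one vote, and check whether the center wins. Justifying the test takes a few lines and the weak law of large numbers. After that, no probability or expectation has to be computed.

The savings are largest for the first two statements. The original uniqueness proof for MC locates an increment of the scoring function, builds three indexed sets that realize it, designs a three-level distribution, and bounds an expected score difference as a parameter tends to zero. We use instead a ball that has two committees as centers. Both must win, so they tie, and this one equality identifies the rule. The original proof for AV uses several families of counting classes, a matching between committees, a telescoping double sum, and a second tailored distribution with explicit error bounds. None of these is needed once majority-concentricity is read as the statement that AV passes the test.

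Section~\ref{sec:prelim} contains the definitions. The test and the theorem on MC are in Section~\ref{sec:mc}, AV is treated in Section~\ref{sec:av}, and the remaining rules in Section~\ref{sec:abc}. In Section~\ref{sec:open}, the test also yields a rule strictly between AV and MC, answering a question of \citet{CKKK22}.

\subsection{Further related work}
The only earlier proofs of the hierarchy that we know are those of \citet{CKKK22}. We use none of their results, but several of our ingredients come from their arguments: three votes under a metric with values $1$ and $2$, noise that is almost uniform on a ball, and the exchange of two committees in Section~\ref{sec:abc}. Writing a monotone function as a combination of indicators of its level sets is the standard layer-cake decomposition, and it appears as summation by parts in their analysis of AV. Our contribution is to apply it once, to the noise rather than to a particular rule, and to deduce uniqueness from a ball with two centers.

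For rankings, conditions that count votes in balls and related exchange arguments are due to \citet{CPS16}, and the unique robustness of a modal rule is due to \citet{CPS14}. Deriving consistency from expected scores is standard; see, e.g., \citet{X14} and \citet{P17}. \citet{ALY22} estimate a ground truth set under parametric noise, while \citet{FGK26} study a different kind of robustness, namely sensitivity to small changes in the votes.

\section{Preliminaries}\label{sec:prelim}
We work in the model of \citet{CKKK22}. Fix a set $A$ of $m$ alternatives and an integer $k$ with $1\leq k<m$. A {\em vote} is any subset of $A$, a {\em committee} is a subset of size $k$, and a {\em profile} is a finite list of votes.

\subsection{Rules and margins}
An {\em ABCC rule} \citep{LS18} is given by a non-negative function $f(x,y)$ that is non-decreasing in $x$. A vote $S$ awards $f(|U\cap S|,|S|)$ points to a committee $U$, and the domain of $f$ consists of the pairs that arise in this way. A committee {\em wins} a profile if its total score is maximum, possibly with ties. Functions that yield the same winners on all profiles define the same rule. The rule AV has $f_{\AV}(x,y)=x$. The rule MC has $f_{\MC}(k,k)=1$ and $f_{\MC}=0$ elsewhere, so it elects the committees that are cast most often.

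For distinct committees $U$ and $V$, the {\em margin} of $U$ over $V$ in a vote $S$ is
\[
D_{U,V}(S)=f(|U\cap S|,|S|)-f(|V\cap S|,|S|).
\]
The margin $D_{U,V}(\Pi)$ in a profile $\Pi$ is the sum of the margins in its votes. We write $D$ when $U$ and $V$ are clear. By the definition,
\begin{equation}\label{eq:own}
D(U)=-D(V)=f(k,k)-f(|U\cap V|,k)\geq 0.
\end{equation}

\subsection{Noise models and robustness}
A {\em noise model} assigns to each ground truth committee $U$ a probability distribution $p_U$ over votes. For a metric $d$ on $2^A$, the model is {\em $d$-monotonic} if, for all committees $U$ and votes $S,S'$,
\[
p_U(S)>p_U(S') \iff d(U,S)<d(U,S').
\]

\begin{definition}[robustness]
A rule is {\em accurate in the limit} for a noise model if, for every committee $U$, the probability that $U$ is the only winner on $n$ independent votes from $p_U$ tends to $1$ as $n\to\infty$. It is {\em $d$-monotone robust} if this holds for every $d$-monotonic model.
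\end{definition}

A {\em ball around $U$} is a family $\{S\subseteq A: d(U,S)\leq r\}$ with $r\geq 0$. We regard it as the profile in which each of its members is cast once. The smallest ball is $\{U\}$. The largest is $2^A$, on which all committees tie by symmetry.

\section{Only MC is Robust for All Metrics}\label{sec:mc}
We start with the test on which all our proofs rest.

\begin{lemma}\label{lem:ball}
Let $f$ be an ABCC rule and $d$ a metric.
\begin{enumerate}
\item[a.] If $f$ is $d$-monotone robust, then every committee wins every ball around it.
\item[b.] Suppose that every committee $U$ wins every ball around it and that, for each committee $V\neq U$, some ball $B$ around $U$ has $D_{U,V}(B)>0$. Then $f$ is $d$-monotone robust.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix committees $U\neq V$, and let $B_0\subsetneq\dots\subsetneq B_s=2^A$ be the balls around $U$. Up to normalization, the distributions $p_U$ allowed by $d$-monotonicity are exactly the functions
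\[
c_0\mathbf{1}_{B_0}+\dots+c_s\mathbf{1}_{B_s}\qquad\text{with } c_0,\dots,c_{s-1}>0 \text{ and } c_s\geq 0.
\]
Indeed, $c_t$ is the drop in probability on leaving $B_t$ for $t<s$, and $c_s$ is the smallest probability. Since $D(B_s)=0$, the expected margin in a random vote has the sign of
\begin{equation}\label{eq:sum}
c_0D(B_0)+\dots+c_{s-1}D(B_{s-1}).
\end{equation}
By the weak law of large numbers, if this sum is non-zero, then the margin in $n$ random votes has the same sign with probability tending to $1$.

If some $D(B_t)$ is negative, take $c_t$ large and all other coefficients, for all ground truths, equal to $1$. Then (\ref{eq:sum}) is negative and $f$ is not accurate in the limit. This proves (a). Under the hypothesis of (b), the sum (\ref{eq:sum}) is positive for all allowed coefficients, and a union bound over $V$ completes the proof.
\end{proof}

For a family $T$ of votes, let $d_T$ put two distinct sets at distance $1$ if both are in $T$, and at distance $2$ otherwise. This is a metric, as all non-zero distances lie in $[1,2]$. Under $d_T$, the family $T$ is a ball around {\em each} of its members.

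\begin{theorem}\label{thm:mc}
An ABCC rule is $d$-monotone robust for every metric $d$ if and only if it is MC.
\end{theorem}

\begin{proof}
Under MC, a committee $U$ scores $1$ on every ball around it. Any other committee scores at most $1$, and scores $0$ on $\{U\}$. So Lemma~\ref{lem:ball}b applies.

Conversely, let $f$ be robust for every metric. Take committees $U\neq V$ and any vote $W\neq U,V$. The family $T=\{U,V,W\}$ is a $d_T$-ball around both $U$ and $V$, so both win it by Lemma~\ref{lem:ball}a. By (\ref{eq:own}),
\[
0=D(T)=D(U)+D(V)+D(W)=D(W).
\]
Hence, on any profile $\Pi$ with $n_U$ copies of $U$ and $n_V$ copies of $V$, we have $D(\Pi)=(n_U-n_V)D(U)$. Here $D(U)>0$, since otherwise $D(U)=0$ and $U$ is never the only winner. Thus $f$ compares any two committees by how often they are cast, and so it is MC.
\end{proof}

\section{The Metrics for Which AV is Robust}\label{sec:av}
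The next class of metrics is already defined by counting in balls.

\begin{definition}[majority-concentricity]
A metric is {\em majority-concentric} if, for every committee $U$ and all $a\in U$ and $b\notin U$, every ball around $U$ has at least as many sets containing $a$ but not $b$ as sets containing $b$ but not $a$.
\end{definition}

\begin{theorem}\label{thm:av}
The metrics $d$ for which AV is $d$-monotone robust are exactly the majority-concentric ones.
\end{theorem}

\begin{proof}
A committee $U$ wins a profile under AV exactly when each $a\in U$ has at least as many approvals as each $b\notin U$. Votes containing both $a$ and $b$ do not affect this comparison. So $d$ is majority-concentric exactly when every committee wins every ball around it. As $U$ is the only winner of the ball $\{U\}$, Lemma~\ref{lem:ball} gives both directions.
\end{proof}

\section{Robustness of the Remaining ABCC Rules}\label{sec:abc}
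The last two levels of the hierarchy concern metrics that respect the size of intersections.

\begin{definition}[natural and similarity metrics]
A metric $d$ is {\em natural} if $d(X,Z)\leq d(Y,Z)$ for all sets $X,Y,Z$ with $|X|=|Y|$ and $|X\cap Z|>|Y\cap Z|$. It is a {\em similarity metric} if $d(X,Z)<d(Y,Z)$ for all such sets.
\end{definition}

\begin{lemma}\label{lem:swap}
Let $f$ be an ABCC rule, $d$ a natural metric, and $U\neq V$ committees. Then $D(B)\geq 0$ for every ball $B$ around $U$. If $d$ is a similarity metric and some vote has non-zero margin, then $D(B)>0$ for some such ball.
\end{lemma}

\begin{proof}
Pair the alternatives of $U\setminus V$ with those of $V\setminus U$, and let $S^*$ be the image of a vote $S$ when all paired alternatives are exchanged. Then $S^{**}=S$ and $D(S^*)=-D(S)$, so the votes with non-zero margin split into pairs $\{S,S^*\}$ with $D(S)>0$. In such a pair, $|S|=|S^*|$ and $|U\cap S|>|V\cap S|=|U\cap S^*|$, which gives $d(U,S)\leq d(U,S^*)$. A ball around $U$ therefore contains both votes, neither, or only $S$, and the pair contributes $0$ or $D(S)$ to its margin. For a similarity metric, the ball of radius $d(U,S)$ contains $S$ but not $S^*$.
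\end{proof}

Both remaining statements follow from this lemma and the test.

\begin{theorem}\label{thm:natural}
An ABCC rule $f$ is $d$-monotone robust for every natural metric $d$ exactly when $f(k,k)>f(k-1,k)$.
\end{theorem}

\begin{proof}
If the inequality holds, then (\ref{eq:own}) shows that $U$ is the only winner of the ball $\{U\}$. Lemmas~\ref{lem:swap} and~\ref{lem:ball}b give robustness.

Otherwise, let all distinct sets be at distance $1$. This metric is natural, because $|X\cap Z|>|Y\cap Z|$ forces $Y\neq Z$. The model that always outputs the ground truth $U$ is monotonic for it.\footnote{The definition of monotonicity allows zero probabilities. Section~\ref{sec:open} shows that nothing changes if they are forbidden.} Under this model, by (\ref{eq:own}), $U$ always ties with any committee $V$ such that $|U\cap V|=k-1$.
\end{proof}

Call a rule {\em non-trivial} if there is a profile on which not all committees tie.

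\begin{theorem}\label{thm:similarity}
If $f$ is a non-trivial ABCC rule and $d$ is a similarity metric, then $f$ is $d$-monotone robust.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:swap} and~\ref{lem:ball}b, it suffices to find a vote with non-zero margin for any committees $U\neq V$. Pick $a\in U\setminus V$ and $b\in V\setminus U$. Non-triviality gives $x,y$ with $f(x,y)<f(x+1,y)$. Since $x<k$ and $x<y$, a vote $S$ with $|S|=y$ and $|U\cap S|=x$ can be chosen to omit $a$ and contain $b$. Replacing $b$ by $a$ in $S$ raises the score of $U$ and does not raise that of $V$. So the margins in these two votes cannot both be zero.
\end{proof}

\section{Discussion and open problems}\label{sec:open}
The hierarchy is now proved, and we close with two by-products.

First, the hypothesis of Lemma~\ref{lem:ball}b is also necessary, so it characterizes robustness for every ABCC rule and every metric. In view of part (a), we need only consider committees $U\neq V$ that tie on all balls around $U$. By (\ref{eq:sum}), the expected margin is then zero in every $d$-monotonic model. Either the margin vanishes almost surely, or the central limit theorem shows that $U$ beats $V$ with probability tending to $1/2$. In both cases accuracy fails. This applies to the counterexample in Theorem~\ref{thm:natural}, whose only balls around $U$ are $\{U\}$ and $2^A$. Since the model used for Lemma~\ref{lem:ball}a has full support, all four theorems remain true if every vote is required to have positive probability.

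Second, \citet{CKKK22} ask whether some ABCC rule lies between AV and MC in robustness. They state, without proof, an example for $m=4$ and $k=2$ in their discussion of alternative-independent metrics. With all metrics allowed, the test gives an example for every $m\geq 4$ and every $k$. Let $\mathcal{R}(f)$ be the set of metrics $d$ for which $f$ is $d$-monotone robust.

\begin{theorem}
For $m\geq 4$, the rule $g=f_{\AV}+2kf_{\MC}$ satisfies $\mathcal{R}(f_{\AV})\subsetneq\mathcal{R}(g)\subsetneq\mathcal{R}(f_{\MC})$.
\end{theorem}

\begin{proof}
A committee that wins a ball under both AV and MC wins it under $g$, and $U$ is the only winner of $\{U\}$ under $g$. The two inclusions thus follow from Lemma~\ref{lem:ball} and Theorem~\ref{thm:mc}.

For strictness, fix a committee $U$ and alternatives $a\in U$ and $b\notin U$. Votes containing $b$ but not $a$ come in $m-1\geq 3$ sizes, so there are two of them, $W$ and $W'$, that are not committees. Let $T=\{U,W,W'\}$. On $T$, alternative $b$ has more approvals than $a$, so $d_T\notin\mathcal{R}(f_{\AV})$. Under $g$, the committee $U$ scores at least $3k$ on $T$, and every other committee scores less than $3k$. All other $d_T$-balls around committees are singletons or $2^A$, so $d_T\in\mathcal{R}(g)$ by Lemma~\ref{lem:ball}b. Finally, $U$ wins the single vote $W$ under MC but not under $g$. Hence $g$ is not MC, and Theorem~\ref{thm:mc} makes the second inclusion strict.
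\end{proof}

We have not described all rules between AV and MC. For fixed $m$ and $k$ there are only finitely many chains of balls, so the test reduces this problem to a finite system of linear inequalities in the values of $f$. Solving that system for general $m$ and $k$ is a natural next step.

\end{document}
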